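\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\intr}{\operatorname{int}}

\begin{document}

\title{A Periodic Orbit Formula for the Invariance Pressure of Strongly Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }Colonius, Santana and Cossich bounded the invariance pressure of a control set from above by the positive Lyapunov exponents and the mean cost of periodic trajectories. We prove that this bound is exact for globally feedback linearizable systems $\dot x=F_0(x)+Bu$ in $\R^d$ with bounded derivative $DF_0$. Here the control range is scaled by a sufficiently large factor outside a countable set, and the control set around the origin is assumed to be bounded. For fully actuated systems on a bounded open convex set the formula holds for every sufficiently large control range. No hyperbolicity or genericity is assumed, and the required size of the control range does not depend on the potential. The proof also gives a lower bound by Lyapunov exponents of switched linearizations, valid for every $C^1$ system on a bounded subset of $\R^d$ and initial sets of positive volume.

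\textbf{AMS subject classification. 93C15, 37B40, 37D25, 94A17}

\section{Introduction}

Invariance entropy measures the information rate needed to keep a control system in a given set, see Nair, Evans, Mareels and Moran \cite{NEMM} and Kawan \cite{Kbook}. Invariance pressure, due to Colonius, Cossich and Santana \cite{CCS1,CCS2}, also charges a cost $f$ for the control values. For a compact subset $K$ of a control set $D$ with nonempty interior and compact closure, these authors proved in \cite[Theorem 3.1]{CCS} that
\begin{equation}\label{upper}
P_{inv}(f,K,D)\le\inf_{(T,x,\omega)}\Big\{\sum_{i=1}^d\max\{0,\lambda_i(x,\omega)\}+\frac1T\int_0^Tf(\omega(t))\,dt\Big\}.
\end{equation}
The infimum runs over the regular $T$-periodic trajectories in $\intr D$ whose control values lie in a compact subset of the interior of the control range, and the $\lambda_i$ are their Lyapunov exponents. Their lower bound \cite[Theorem 4.1]{CCS} sees only the divergence, i.e., the sum of all exponents. For hyperbolic linear systems they close the gap by projecting onto the unstable subspace. For nonlinear systems and $f=0$, da Silva and Kawan \cite{dSK} closed it on uniformly hyperbolic chain control sets without center bundle. The lower bounds for more complicated dynamics in Kawan and da Silva \cite{KdS} and Kawan \cite{Kchaos} still assume an invariant splitting, and they subtract a metric entropy from the exponents.

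The main result of this paper is that (\ref{upper}) becomes an equality when the actuation is strong enough. Theorem \ref{main} gives a periodic orbit formula for systems with bounded Jacobian on a convex domain which are controllable in arbitrarily short time, once the compact control range exceeds a finite threshold. Theorem \ref{controlsets} deduces equality in (\ref{upper}) for globally feedback linearizable systems $\dot x=F_0(x)+Bu$ with bounded $DF_0$ and control range $\rho U_1$. It holds on the control set around the origin, if this set is bounded, for all large $\rho$ outside a countable set and for all potentials. The dimension is arbitrary, and the drift may have horseshoes, homoclinic tangencies or strange attractors. The threshold is obtained by compactness and is not explicit. An example shows that it cannot be omitted.

Since the threshold is independent of $f$, the formula also covers potentials which make strong inputs so expensive that they can be used only rarely. This allows us to determine the entire tradeoff between data rate and mean cost on bounded open sets that are controllable in bounded time. Without any controllability, Theorem \ref{lower} bounds the pressure of a bounded set $Q\subset\R^d$ from below, for $\vol K>0$, by an expression like (\ref{upper}) with periodic switching among points of the closed convex hull of $Q$ in place of trajectories.

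The idea is to recover the projection used in the linear case. We take a long periodic trajectory which is nearly optimal for a smoothed version of (\ref{upper}). If the linearization could turn its dominant directions into its dominated ones, a short maneuver would produce a better trajectory. Hence it cannot, and a fixed linear projection of the nonlinear flow is injective on a family of parallel planes. Reducing exponents by mixing directions goes back to Ma\~n\'e; see Bochi and Viana \cite{BV} and, closest to our use, Bochi and Morris \cite{BM}. Lemma \ref{compact} is in the spirit of the parabolic type of a semigroup, cf.\ San Martin and Tonelli \cite{SMT}. Applying cone conditions to differences of solutions is familiar from monotone systems, cf.\ Sanchez \cite{San}.

Section \ref{S2} fixes notation. Section \ref{S3} contains the results on matrix semigroups, and Section \ref{S4} derives the lower bound. The formula is proved in Section \ref{S5} and applied to control sets in Section \ref{S6}. Section \ref{S7} treats fully actuated systems, the rate-cost tradeoff, periodic forcing of attractors and two examples.

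\section{Preliminaries}\label{S2}

\subsection{Control systems and invariance pressure}

We consider
\begin{equation}\label{sys}
\dot x(t)=F(x(t),\omega(t)),\quad\omega\in\mathcal U,
\end{equation}
where $F:\R^d\times\R^m\to\R^d$ is $C^1$ and $\mathcal U$ consists of the measurable functions with values in a compact control range $U\subset\R^m$. The solutions $\varphi(t,x,\omega)$ are assumed to exist for all times and all bounded controls. We write $\Phi_t(x,\omega)$ for the derivative of $\varphi(t,\cdot,\omega)$ at $x$, and $\mathcal O^+(x)$, $\mathcal O^-(x)$ for the sets of points reachable from $x$ and controllable to $x$. A \emph{control set} is a maximal controlled invariant set $D$ with $D\subset\overline{\mathcal O^+(x)}$ for all $x\in D$. A trajectory is \emph{regular} if the linearization along it is controllable.

A pair $(K,Q)$ is \emph{admissible} if $K$ is compact and each $x\in K$ can be kept in $Q$ for all $t\ge0$. A set $\mathcal S\subset\mathcal U$ is \emph{$(\tau,K,Q)$-spanning} if each $x\in K$ satisfies $\varphi([0,\tau],x,\omega)\subset Q$ for some $\omega\in\mathcal S$. For $f\in C(U,\R)$ let $S_\tau f(\omega)=\int_0^\tau f(\omega(t))dt$ and
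\[
a_\tau(f,K,Q)=\inf_{\mathcal S\text{ spanning}}\sum_{\omega\in\mathcal S}e^{S_\tau f(\omega)},\qquad
P_{inv}(f,K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q).
\]
Only finite sets $\mathcal S$ give finite sums. The invariance entropy is $h_{inv}(K,Q)=P_{inv}(0,K,Q)$. The outer pressure is $P_{out}(f,K,Q)=\lim_{\varepsilon\to0}P_{inv}(f,K,N_\varepsilon(Q))$, where $N_\varepsilon$ denotes the $\varepsilon$-neighborhood.

For an invertible matrix $g$ with eigenvalues $\nu_1,\dots,\nu_d$ put
\[
\Lambda(g)=\sum_{i=1}^d\max\{0,\log|\nu_i|\}.
\]
A \emph{loop} at $x$ is a triple $(T,x,\omega)$ with $T>0$ and $\varphi(T,x,\omega)=x$. Its \emph{rate} $\Lambda(\Phi_T(x,\omega))/T$ is the sum of the positive Lyapunov exponents of its periodic extension, and its \emph{mean cost} is $S_Tf(\omega)/T$. Define
\[
\Pi(f,Q)=\inf\Big\{\frac{\Lambda(\Phi_T(x,\omega))+S_Tf(\omega)}{T};\ (T,x,\omega)\text{ is a loop in }Q,\ \omega\in\mathcal U\Big\}.
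\]

\subsection{Singular values}

Given an inner product, let $\kappa_1(g)\ge\dots\ge\kappa_d(g)$ be the logarithms of the singular values of $g$. Then $\kappa_1+\dots+\kappa_k=\log\|\wedge^kg\|$. The function
\[
\hat\Lambda(g)=\sum_{i=1}^d\max\{0,\kappa_i(g)\}=\max_{0\le k\le d}\log\|\wedge^kg\|
\]
is subadditive, and Gelfand's formula gives $\Lambda(g)=\lim_n\hat\Lambda(g^n)/n\le\hat\Lambda(g)$.

A subspace $V$ of dimension $k$ is represented by a unit $k$-vector, denoted by the corresponding lower case letter $v$, and we write $gv$ for $(\wedge^kg)v$. We identify $\wedge^d\R^d$ with $\R$. If $\dim W=d-k$, then $v\wedge w\neq0$ is equivalent to $V\cap W=0$.

Suppose that $0<k<d$ and that the gap $\gamma_k(g)=\kappa_k(g)-\kappa_{k+1}(g)$ is positive. Let $V_k(g)$ be the sum of the eigenspaces of $gg^\top$ for its $k$ largest eigenvalues, and let $W_k(g)=V_{d-k}(g^{-1})$. The singular value decomposition shows that
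\begin{equation}\label{svd}
\wedge^kg=\|\wedge^kg\|(P+P'),\qquad P\xi=\pm(\xi\wedge w_k(g))\,v_k(g),\qquad\|P'\|=e^{-\gamma_k(g)}.
\end{equation}
Hence, if $\gamma_k(g_n)\to\infty$ and $(V_k(g_n),W_k(g_n))\to(V,W)$, then
\begin{equation}\label{attract}
g_n\tilde V\to V\ \text{ if }\ \tilde V\oplus W=\R^d,\qquad g_n^{-1}\tilde W\to W\ \text{ if }\ V\oplus\tilde W=\R^d.
\end{equation}

We also use the weak majorization inequality \cite{MOA}: if $y,y'\in\R^d$ have nonincreasing entries and $\psi$ is convex and increasing, then
\begin{equation}\label{major}
\sum_{i\le l}y_i\le\sum_{i\le l}y_i'\ \text{ for all }l\quad\text{implies}\quad\sum_i\psi(y_i)\le\sum_i\psi(y'_i).
\end{equation}

\section{The semigroup generated by the Jacobians}\label{S3}

In this section $\mathcal A$ is an arbitrary nonempty bounded set of $d\times d$ matrices. A maximal chain of $\mathcal A$-invariant subspaces yields a decomposition $\R^d=E_1\oplus\dots\oplus E_r$ for which $\mathcal A$ is block upper triangular and acts irreducibly in each diagonal block. For a block upper triangular matrix $\Psi$ let $\Psi^\flat$ be its block diagonal part. The map $\Psi\mapsto\Psi^\flat$ is an algebra homomorphism and preserves eigenvalues. A subspace $V$ is called \emph{split} if $V=\bigoplus_i(V\cap E_i)$.

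Let $\mathfrak g$ be the Lie algebra generated by $\mathcal A^\flat$, and let $G$ be the corresponding connected matrix group, always with its Lie group topology. Consider the product maps
\begin{equation}\label{prod}
(0,\infty)^N\to G,\qquad t\mapsto e^{t_NA_N^\flat}\cdots e^{t_1A_1^\flat},\qquad N\ge1,\ A_i\in\mathcal A.
\end{equation}
Let $\Sigma$ be the closure in $G$ of the set of their values. It is a semigroup containing $I$. Let $\Sigma^\circ$ be the set of values taken at points where (\ref{prod}) is a submersion. This set is open in $G$. It is nonempty by Krener's theorem \cite{Kre}, according to which some composition of forward flows of a bracket generating family has full rank. Moreover,
\[
\Sigma\,\Sigma^\circ\,\Sigma\subset\Sigma^\circ.
\]
Indeed, $\Sigma^\circ$ is stable under multiplication by products (\ref{prod}). If such products $g_n$ converge to $g$ and $s\in\Sigma^\circ$, then $gs=g_n(g_n^{-1}gs)\in\Sigma^\circ$ for large $n$, and similarly for $sg$.

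The solution of $\dot Z=A(t)Z$, $Z(0)=I$, depends continuously, as an element of $G$, on $A(\cdot)\in L^1([0,\tau],\mathfrak g)$. Approximation by step functions and the Lie product formula therefore show that
\begin{equation}\label{conv}
Z(\tau)\in\Sigma\quad\text{if }A(t)\in\overline{\operatorname{conv}}\,\mathcal A^\flat\text{ for almost all }t.
\end{equation}

\begin{lemma}\label{orbits}
There are an inner product on $\R^d$ and a compact $G$-invariant set $\mathcal X$ of split subspaces with the following properties.

(i) If $g\in G$ and $\gamma_k(g)>0$, then $V_k(g),W_k(g)\in\mathcal X$.

(ii) If $V\in\mathcal X$ and $O$ is a neighborhood of $I$ in $G$, then $OV$ is a neighborhood of $V$ in $\mathcal X$.
\end{lemma}

\begin{proof}
We use standard structure theory, cf.\ \cite[Chapter I, \S6]{Bou} and \cite[Chapters VI, VII]{Kna}. Since $\mathfrak g$ acts faithfully and completely reducibly, $\mathfrak g=\mathfrak z\oplus\mathfrak s$ with $\mathfrak z$ central and $\mathfrak s$ semisimple. By Schur's lemma each $E_i$ is a real or complex vector space on which $\mathfrak s$ acts linearly and $\mathfrak z$ acts by scalars. Fix a Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p$. By Weyl's unitary trick, $E_i$ has a Euclidean or Hermitian product for which $\mathfrak k$ is skew-adjoint and $\mathfrak p$ is self-adjoint. We take the orthogonal sum of the real parts of these products.

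The Cartan and Iwasawa decompositions give
\[
G=\mathsf Z\mathsf K\exp(\overline{\mathfrak a^+})\mathsf K=\mathsf K\mathsf A\mathsf N\mathsf Z,\qquad\mathsf Z=\exp\mathfrak z.
\]
Here $\mathsf K$ is compact, since connected semisimple matrix groups have finite center. For $g=zk_1ak_2$ we have $gg^\top=k_1(zz^\top a^2)k_1^{-1}$, and $zz^\top$ is a positive scalar on each $E_i$. Thus $V_k(g)=k_1V^*$, where $V^*$ is the sum of those restricted weight spaces of the $E_i$ on which $zz^\top a^2$ is at least $e^{2\kappa_k(g)}$.

Only finitely many $V^*$ occur, and they are split. They are invariant under $\mathsf Z$ and $\mathsf A$. They are also invariant under $\mathsf N$, since adding a positive root to a weight does not decrease its value on $\overline{\mathfrak a^+}$. Hence $GV^*=\mathsf KV^*$. Let $\mathcal X$ be the union of these finitely many compact orbits. Then (i) holds. Assertion (ii) follows because each orbit is open in $\mathcal X$ and orbit maps of compact groups are open.
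\end{proof}

From now on we use this inner product. For $0<k<d$ let $Y_k\subset\mathcal X\times\mathcal X$ be the set of all limits of $(V_k(g_n),W_k(g_n))$ with $g_n\in\Sigma$ and $\gamma_k(g_n)\to\infty$. It is compact by a diagonal argument. For a pair $(V,W)$ of complementary dimensions, a \emph{witness} is an element $h\in\Sigma^\circ$ with $hV\cap W\ne0$. A pair without witness is called \emph{separated}. The next lemma is the reason why a bounded control range will suffice.

\begin{lemma}\label{compact}
There is a compact set $\mathcal C\subset\Sigma^\circ$ such that every nonseparated pair in $Y_k$, $0<k<d$, has a neighborhood in $\mathcal X\times\mathcal X$ all of whose elements have a witness in $\mathcal C$.
\end{lemma}

\begin{proof}
Let $h$ be a witness for $(V,W)\in\mathcal X\times\mathcal X$. Choose a compact neighborhood $O$ of $I$ with $OhO^{-1}\subset\Sigma^\circ$. For $o_1,o_2\in O$, the element $o_2ho_1^{-1}$ is a witness for $(o_1V,o_2W)$. By Lemma \ref{orbits}(ii) the nonseparated pairs form an open subset of $\mathcal X\times\mathcal X$, and locally their witnesses can be chosen in a compact subset of $\Sigma^\circ$. It remains to show that the nonseparated pairs in $Y_k$ form a closed, hence compact, set.

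Let $(V,W)\in Y_k$ be separated and fix $s\in\Sigma^\circ$. Then $sV\cap W=0$. Hence every $(V',W')\in Y_k$ near $(V,W)$ satisfies $sV\cap W'=0$ and $V'\cap s^{-1}W=0$. If $(g_n)$ is a sequence defining $(V',W')$, then by (\ref{attract})
\[
(g_nsV,\ g_n^{-1}s^{-1}W)\to(V',W')\quad\text{in }\mathcal X\times\mathcal X.
\]
The pairs on the left are separated, since $sg_n\Sigma^\circ g_ns\subset\Sigma^\circ$. By the first paragraph their limit is separated. So the separated pairs are open in $Y_k$.
\end{proof}

The following proposition turns a lower bound for eigenvalues into a lower bound for finitely many fixed minors. In $G\times\R$ the product is $(g,c)(g',c')=(gg',c+c')$.

\begin{proposition}\label{key}
Let $L\subset\Sigma\times\R$ be a semigroup such that

(a) $\Lambda(g)+c\ge0$ for all $(g,c)\in L$;

(b) there is $c_0$ such that for each $h\in\mathcal C$ one has $(h,c)\in L$ for some $c\le c_0$.

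\noindent Then there are $\delta>0$, a nonempty set $\Theta\subset\{0,\dots,d\}$ and split subspaces $V_k',W_k'$ of dimensions $k$ and $d-k$, $k\in\Theta$, such that the functions $j_k(g)=|gv_k'\wedge w_k'|$ have the following properties.

(i) $j_k(g)>0$ for all $g\in\Sigma$ and $k\in\Theta$.

(ii) If $g,h_1,h_2\in\Sigma$, $(h_2gh_1,c)\in L$ and $\|h_1\|,\|h_2\|\le b$ with $b\ge1$, then
\[
\max_{k\in\Theta}j_k(g)\ge\delta^2b^{-2d}e^{-c}.
\]
\end{proposition}

\begin{proof}
We may adjoin $(I,0)$ to $L$.

\textbf{Step 1:} We choose near minimizers of a smoothed functional. The function $\psi(s)=\log(1+e^s)$ satisfies $\psi(s)\ge\max\{0,s\}$, $0<\psi'<1$ and $0<\psi''<1$. For $R=1,2,4,\dots$ put
\[
H_R(g,c)=R\sum_{i=1}^d\psi\big(\kappa_i(g)/R\big)+c,\qquad\mu(R)=\inf_LH_R.
\]
By (a) we have $H_R(g,c)\ge\hat\Lambda(g)+c\ge0$ on $L$. By (\ref{major}), $H_{2R}(g^2,2c)\le2H_R(g,c)$. Hence $\mu(R)/R$ is nonnegative and nonincreasing, so it converges, and
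\begin{equation}\label{doubling}
\mu(2R)=2\mu(R)-o(R).
\end{equation}

Choose $(g_R,c_R)\in L$ with $H_R(g_R,c_R)\le\mu(R)+1/R$. Put $\alpha_i^R=\psi'(\kappa_i(g_R)/R)$ for $1\le i\le d$, and $\alpha_0^R=1$, $\alpha^R_{d+1}=0$. The numbers $\theta_k^R=\alpha_k^R-\alpha_{k+1}^R$, $0\le k\le d$, form a probability vector. Pass to a subsequence along which it converges to some $\theta$, and let $\Theta=\{k;\ \theta_k>0\}$.

If $k\in\Theta$ and $0<k<d$, then $\gamma_k(g_R)\ge R\theta_k^R\to\infty$. Along a further subsequence,
\[
(V_k(g_R),W_k(g_R))\to(V_k,W_k)\in Y_k
\]
for all these $k$. We also put $V_0=W_d=0$ and $V_d=W_0=\R^d$.

\textbf{Step 2:} We show that
\begin{equation}\label{growth}
\max_{k\in\Theta}|hv_k|\ge e^{-c}\quad\text{for all }(h,c)\in L.
\end{equation}
For fixed $h$ the differences $\Delta_i=\kappa_i(hg_R)-\kappa_i(g_R)$ are bounded in $R$. Taylor's formula and summation by parts give
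\begin{align*}
-1/R&\le H_R(hg_R,c+c_R)-H_R(g_R,c_R)=\sum_{i=1}^d\alpha_i^R\Delta_i+c+O(1/R)\\
&=\sum_{k=0}^d\theta_k^R\log\frac{\|\wedge^k(hg_R)\|}{\|\wedge^kg_R\|}+c+O(1/R).
\end{align*}
The logarithms are bounded. For $k\in\Theta$ they converge to $\log|hv_k|$, by (\ref{svd}) if $0<k<d$ and trivially otherwise. Thus $\sum_{k\in\Theta}\theta_k\log|hv_k|+c\ge0$, which implies (\ref{growth}).

\textbf{Step 3:} The pairs $(V_k,W_k)$ with $k\in\Theta$, $0<k<d$, are separated. Suppose that one of them is not. By Lemma \ref{compact} and (b), for large $R$ in the subsequence there is $(h_R,c_R')\in L$ with
\[
h_R\in\mathcal C,\qquad c'_R\le c_0,\qquad h_RV_k(g_R)\cap W_k(g_R)\neq0.
\]
In the decomposition (\ref{svd}) of $\wedge^kg_R$ this means $P(\wedge^kh_R)P=0$. Hence, with $C\ge0$ independent of $R$,
\begin{align*}
\log\|\wedge^k(g_Rh_Rg_R)\|&\le2\log\|\wedge^kg_R\|-\gamma_k(g_R)+C,\\
\log\|\wedge^l(g_Rh_Rg_R)\|&\le2\log\|\wedge^lg_R\|+C\qquad(l\ne k).
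\end{align*}
Let $y$ be obtained from the vector $2\kappa(g_R)$ by replacing its entries $k$ and $k+1$ by their mean. The inequalities above show that the partial sums of $\kappa(g_Rh_Rg_R)$ are at most those of $y+(C,\dots,C)$. Put $s_1=\kappa_k(g_R)/R$, $s_2=\kappa_{k+1}(g_R)/R$ and $s_0=(s_1+s_2)/2$. Then (\ref{major}) yields
\begin{align*}
\mu(2R)&\le H_{2R}(g_Rh_Rg_R,\,2c_R+c_R')\\
&\le2H_R(g_R,c_R)-2R\big[\psi(s_1)+\psi(s_2)-2\psi(s_0)\big]+O(1).
\end{align*}
Since $\psi'$ is increasing and $1$-Lipschitz,
\[
\psi(s)\ge\psi(s_0)+\psi'(s_0)(s-s_0)+\tfrac12\big(\psi'(s)-\psi'(s_0)\big)^2.
\]
Adding these inequalities for $s_1$ and $s_2$ shows that the square bracket is at least $(\theta_k^R)^2/4$. Thus $\mu(2R)\le2\mu(R)-R\theta_k^2/2+o(R)$, contradicting (\ref{doubling}).

\textbf{Step 4:} Fix $s\in\Sigma^\circ$ and put $V_k'=sV_k$, $W'_k=s^{-1}W_k$. We claim that for some $\delta\in(0,1]$
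\begin{equation}\label{angle}
|gv_k\wedge w_k'|\ge\delta|gv_k|,\qquad|v_k'\wedge g^{-1}w_k'|\ge\delta|g^{-1}w_k'|\qquad(g\in\Sigma,\ k\in\Theta).
\end{equation}
This is trivial for $k\in\{0,d\}$. Otherwise, by Lemma \ref{orbits}(ii), every $V$ in the closure of $\Sigma V_k$ has the form $ogV_k$ with $g\in\Sigma$ and with $o\in G$ so close to $I$ that $so\in\Sigma^\circ$. Then $sog\in\Sigma^\circ$, and Step 3 gives $V\cap W_k'=0$. In the same way, every $W$ in the closure of $\Sigma^{-1}W_k$ satisfies $V_k'\cap W=0$. Both closures are compact, and $g^{-1}W'_k=(sg)^{-1}W_k$. This proves (\ref{angle}).

For $g,h_1\in\Sigma$ we now obtain
\begin{align*}
j_k(g)&=|\det g|\,|v_k'\wedge g^{-1}w_k'|\ge\delta|\det g|\,|g^{-1}w_k'|\\
&\ge\delta|\det g|\frac{|h_1v_k\wedge g^{-1}w_k'|}{|h_1v_k|}
=\delta\frac{|gh_1v_k\wedge w_k'|}{|h_1v_k|}\ge\delta^2\frac{|gh_1v_k|}{|h_1v_k|}.
\end{align*}
This proves (i). In the situation of (ii) the last term is at least $\delta^2b^{-2d}|h_2gh_1v_k|$, and (\ref{growth}) concludes the proof.
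\end{proof}

\section{A lower bound}\label{S4}

We now apply Proposition \ref{key} to the nonlinear system (\ref{sys}). Let $\Omega\subset\R^d$ be convex and either open or closed, and let $\mathcal A$ be a bounded set containing the Jacobians $D_xF(x,u)$, $(x,u)\in\Omega\times U$. By (\ref{conv}), $\Phi_\tau(x,\omega)^\flat\in\Sigma$ along every trajectory in $\Omega$.

\begin{lemma}\label{volume}
Let $(K,Q)$ be admissible, with $\vol K>0$ and $Q\subset\Omega$ bounded. Let $f\in C(U,\R)$, $p\in\R$, $b\ge1$, and let $L$ be as in Proposition \ref{key}. Suppose that, whenever $\varphi([0,\tau],x,\omega)\subset Q$, there are $h_1,h_2\in\Sigma$ of norm at most $b$ and $c\in\R$ with
\[
\big(h_2\Phi_\tau(x,\omega)^\flat h_1,\ c\big)\in L,\qquad c\le S_\tau f(\omega)-p\tau+b.
\]
Then there is $c_1>0$ with $a_\tau(f,K,Q)\ge c_1e^{p\tau}$ for all $\tau>0$.
\end{lemma}

\begin{proof}
Let $k\in\Theta$. Since $j_k(I)>0$, we have $\R^d=V_k'\oplus W_k'$. Let $\pi$ be the projection onto $V_k'$ along $W_k'$. It is block diagonal, because both spaces are split. If $\Psi$ is block upper triangular, then so is $\pi\Psi|_{V_k'}$, and therefore
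\begin{equation}\label{minor}
\big|\det\pi\Psi|_{V'_k}\big|=\big|\det\pi\Psi^\flat|_{V'_k}\big|=j_k(\Psi^\flat)/j_k(I)\ge j_k(\Psi^\flat).
\end{equation}
Fix a closed ball $\mathcal B\supset Q$. For $\tau>0$ and $\omega\in\mathcal U$ consider the Borel set
\[
M_\omega=\{x\in\mathcal B;\ \varphi([0,\tau],x,\omega)\subset\Omega,\ \varphi(\tau,x,\omega)\in\mathcal B\}.
\]
The difference $z=x-y$ of two solutions starting in $M_\omega$ satisfies $\dot z=A(t)z$ with
\[
A(t)=\int_0^1D_xF\big(y(t)+sz(t),\omega(t)\big)ds\in\overline{\operatorname{conv}}\,\mathcal A,
\]
since $\Omega$ is convex. By (\ref{conv}), $z(\tau)=\Psi z(0)$ with $\Psi^\flat\in\Sigma$. If $0\neq z(0)\in V_k'$, then (\ref{minor}) and Proposition \ref{key}(i) give $\pi z(\tau)\ne0$. Thus $\pi\varphi(\tau,\cdot,\omega)$ is injective on each slice $M_\omega\cap(y+V_k')$.

By the change of variables formula and (\ref{minor}), the integral of $j_k(\Phi_\tau(\cdot,\omega)^\flat)$ over a slice is at most the $k$-dimensional volume of $\pi\mathcal B$. Fubini's theorem gives
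\[
\int_{M_\omega}\sum_{k\in\Theta}j_k\big(\Phi_\tau(x,\omega)^\flat\big)\,dx\le C,
\]
with $C$ independent of $\tau$ and $\omega$. (For $k=0$ this only uses $j_0=1$.)

On $K_\omega=\{x\in K;\ \varphi([0,\tau],x,\omega)\subset Q\}\subset M_\omega$ the integrand is at least $\delta^2b^{-2d}e^{-b}e^{p\tau-S_\tau f(\omega)}$, by Proposition \ref{key}(ii). Hence the outer measure of $K_\omega$ is at most $C'e^{S_\tau f(\omega)-p\tau}$. For every finite spanning set $\mathcal S$ it follows that
\[
\vol K\le C'e^{-p\tau}\sum_{\omega\in\mathcal S}e^{S_\tau f(\omega)},
\]
and the assertion is proved.
\end{proof}

The first consequence needs no controllability. Define
\[
\Pi_{sw}(f,\Omega)=\inf\frac{\Lambda\big(e^{t_ND_xF(x_N,u_N)}\cdots e^{t_1D_xF(x_1,u_1)}\big)+\sum_it_if(u_i)}{t_1+\dots+t_N},
\]
where the infimum is over all $N\ge1$, $t_i>0$ and $(x_i,u_i)\in\Omega\times U$.

\begin{theorem}\label{lower}
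Let $(K,Q)$ be an admissible pair for system (\ref{sys}) with $\vol K>0$, and let $\Omega\supset Q$ be compact and convex. Then for every $f\in C(U,\R)$
\[
P_{inv}(f,K,Q)\ge\Pi_{sw}(f,\Omega).
\]
\end{theorem}

\begin{proof}
Let $\mathcal A=D_xF(\Omega\times U)$ and $p=\Pi_{sw}(f,\Omega)$. Let $L$ be the closure in $G\times\R$ of the semigroup generated by the pairs
\[
\big(e^{tD_xF(x,u)^\flat},\ t(f(u)-p)\big),\qquad t>0,\ (x,u)\in\Omega\times U.
\]
Condition (a) holds by the definition of $p$ and the continuity of $\Lambda$. Every point of $\Sigma^\circ$ has a neighborhood consisting of products (\ref{prod}) with bounded total time, so (b) holds by compactness of $\mathcal C$. Approximating a trajectory in $Q$ and its control by step functions shows that $(\Phi_\tau(x,\omega)^\flat,S_\tau f(\omega)-p\tau)\in L$. Now apply Lemma \ref{volume} with $h_1=h_2=I$.
\end{proof}

\begin{remark}
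For $F(x,u)=Ax+Bu$ the bound equals $\min f+\sum_i\max\{0,\operatorname{Re}\nu_i\}$, where the $\nu_i$ are the eigenvalues of $A$. This is the value in \cite[Theorem 5.2]{CCS}.
\end{remark}

\section{A formula for large control ranges}\label{S5}

In this section $\Omega\subset\R^d$ is nonempty, open and convex, and we assume:

\smallskip
\textbf{(H1)} The Jacobian $D_xF$ is bounded on $\Omega\times\R^m$.

\textbf{(H2)} For every $\tau>0$ there is a continuous map $\Omega\times\Omega\to L^\infty([0,\tau],\R^m)$ which assigns to $(x,y)$ a control steering $x$ to $y$ in time $\tau$ within $\Omega$.
\smallskip

These conditions concern $F$ and do not involve the control range. We use Section \ref{S3} with $\mathcal A=D_xF(\Omega\times\R^m)$, and we fix a closed ball $\mathcal B_0\subset\Omega$ with center $x_0$.

\begin{lemma}\label{realize}
There are compact sets $Q_0\subset\Omega$, $U_0\subset\R^m$ and $T_0>0$ such that the following holds with trajectories in $Q_0$ and control values in $U_0$.

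(i) Every point of $\mathcal B_0$ can be steered to every point of $\mathcal B_0$ in time $1$.

(ii) Every $h\in\mathcal C$ equals $\Phi_T(x_0,\omega)^\flat$ for a loop $(T,x_0,\omega)$ with $T\le T_0$.
\end{lemma}

\begin{proof}
Assertion (i) follows from (H2) and compactness. For (ii) it suffices to treat a neighborhood of a given $h\in\Sigma^\circ$. Let $\chi$ be a product map (\ref{prod}), with $A_i=D_xF(x_i,u_i)$, which takes the value $h$ at a point where it is a submersion. It has a continuous section $\sigma$ on a closed coordinate ball $O\subset G$ around $h$.

For $t\in\sigma(O)$ and large $n$ we construct a loop at $x_0$. A \emph{jump} will mean the use of the control from (H2) with $\tau=n^{-2}$. First jump to $x_1$. Then repeat the following $n$ times: apply $u_1$ for time $t_1/n$ and jump back to $x_1$. Do the same for $i=2,\dots,N$, and finally jump to $x_0$. Let $\chi_n(t)\in G$ be the block diagonal part of the derivative along this loop. For fixed $n$ the map $\chi_n$ is continuous, the durations and control values are bounded, and the loops stay in a compact subset of $\Omega$.

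The jumps take total time $O(1/n)$, and by (H1) the Jacobian remains bounded during them. While $u_i$ is applied, the Jacobian is $A_i+o(1)$. So the Jacobian along the loop, extended by zero, converges in $L^1$ to the step function defining $\chi(t)$, uniformly in $t\in\sigma(O)$. Hence $\chi_n\circ\sigma$ converges uniformly to the identity of $O$. By Brouwer's theorem, for large $n$ its image contains a neighborhood of $h$. We fix one such $n$.
\end{proof}

For a control range $U$, call an open set $Q$ \emph{controllable} if each of its points can be steered to each other within $Q$. For the rest of this section let $U\supset U_0$, and let $Q$ be open and controllable with $Q_0\subset Q\subset\Omega$.

A control steering $x\in Q$ to $x_0$ within $Q$ steers a neighborhood of $x$ into $\mathcal B_0$ within a compact subset of $Q$. The same holds in reversed time. Together with Lemma \ref{realize}(i) this shows:

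\smallskip
\textbf{(C)} The points of a compact subset of $Q$ can be steered to $x_0$, and reached from $x_0$, in bounded time within a compact subset of $Q$.
\smallskip

The next lemma is a version, adapted to state constraints, of the upper bounds in \cite{NEMM,K11,CCS}.

\begin{lemma}\label{spanning}
Let $K\subset Q$ be compact and $f\in C(U,\R)$. Consider a loop in $Q$ with rate $\lambda$ and mean cost $\bar f$, and let $\varepsilon>0$. Then there is a compact set $Q'\subset Q$ such that $(K,Q')$ is admissible and, for all large $\tau$, there is a $(\tau,K,Q')$-spanning set $\mathcal S$ with
\[
\#\mathcal S\le e^{\tau(\lambda+\varepsilon)}\quad\text{and}\quad S_\tau f(\omega)\le\tau(\bar f+\varepsilon)\ \text{ for all }\omega\in\mathcal S.
\]
\end{lemma}

\begin{proof}
Let $(T,x_1,\omega_1)$ be the loop, $\Phi=\Phi_T(x_1,\omega_1)$, and let $\mathcal B_1\subset Q$ be a closed ball around $x_1$. By (C), each $y\in K\cup\mathcal B_1$ is steered to $x_1$ by some control $\omega_y$ in time at most $\tau_1$ within a compact set $Q_1\subset Q$. We may assume that $Q_1$ contains the loop. Let $Q'\subset Q$ be a compact neighborhood of $Q_1$. By Gronwall's inequality there is $\eta>0$ such that, for all small $r>0$ and all $y$, the control $\omega_y$ steers $N_{\eta r}(y)$ into $N_r(x_1)$ within $Q'$. In particular, finitely many controls bring $K$ into $N_r(x_1)$.

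The image of the unit ball under $\Phi^n$ can be covered by $q_n\le Ce^{\hat\Lambda(\Phi^n)}$ balls of radius $\eta/2$, with $C$ independent of $n$. Fix $n$ and take $r$ small. By differentiability, $n$ periods of $\omega_1$ move $N_r(x_1)$, within $Q'$, into the union of $q_n$ balls $N_{\eta r}(y)$ with $y\in\mathcal B_1$. Appending the corresponding $\omega_y$ we obtain $q_n$ blocks such that each point of $N_r(x_1)$ is returned to $N_r(x_1)$ by one of them. A block has length $t\in[nT,nT+\tau_1]$ and cost at most $t\bar f+2\tau_1\|f\|_\infty$.

Concatenation shows admissibility. It also gives spanning sets with
\[
\log\#\mathcal S\le\frac{\tau}{nT}\log q_n+C_n,\qquad S_\tau f(\omega)\le\tau\bar f+\frac{2\tau_1\|f\|_\infty}{nT}\,\tau+C_n,
\]
where $C_n$ does not depend on $\tau$. Since $\hat\Lambda(\Phi^n)/(nT)\to\lambda$, it suffices to take $n$ large.
\end{proof}

\begin{theorem}\label{main}
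Assume (H1) and (H2) on the open convex set $\Omega$. Then there are compact sets $Q_0\subset\Omega$ and $U_0\subset\R^m$ with the following property. Let $U\supset U_0$ be any compact control range, let $Q$ be open and controllable with $Q_0\subset Q\subset\Omega$, and let $K\subset Q$ be compact with $\vol K>0$. Then for every $f\in C(U,\R)$:

(i) $\Pi(f,Q)$ is the infimum of $P_{inv}(f,K,Q')$ over the compact sets $Q'\subset Q$ for which $(K,Q')$ is admissible.

(ii) If $Q$ is bounded and its points can be steered to each other within $Q$ in bounded time, then
\[
P_{inv}(f,K,Q)=\lim_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q)=\Pi(f,Q).
\]
\end{theorem}

\begin{proof}
Take $Q_0$ and $U_0$ from Lemma \ref{realize}. The upper estimates follow from Lemma \ref{spanning}. For the lower estimates let $p=\Pi(f,Q)$, which is finite, and
\[
L=\big\{\big(\Phi_T(x_0,\omega)^\flat,\ S_Tf(\omega)-pT\big);\ (T,x_0,\omega)\text{ is a loop in }Q,\ \omega\in\mathcal U\big\}.
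\]
Concatenation of loops shows that $L$ is a semigroup. It satisfies (a) by the definition of $p$, and (b) by Lemma \ref{realize}(ii).

Let $Q'$ be as in (i), or let $Q'=Q$ in case (ii). By (C), or by the assumption in (ii), every trajectory segment in $Q'$ can be completed to a loop at $x_0$ in $Q$ by adding an initial and a final piece of bounded duration. The costs of these pieces are bounded, and so are the derivatives along them. Hence Lemma \ref{volume} applies to $(K,Q')$, with $h_1,h_2$ the block diagonal parts of these derivatives. It gives $a_\tau(f,K,Q')\ge c_1e^{p\tau}$ for all $\tau>0$.
\end{proof}

\section{Feedback linearizable systems}\label{S6}

In this section we prove equality in (\ref{upper}) for systems
\begin{equation}\label{fl}
\dot x=F_0(x)+B\omega(t),\qquad\omega(t)\in U_\rho=\rho U_1,
\end{equation}
where $F_0$ is $C^1$ with bounded derivative, $B\in\R^{d\times m}$, and $U_1$ is a compact convex neighborhood of $0\in\R^m$. The system is \emph{globally feedback linearizable} if a $C^2$-diffeomorphism of $\R^d$ transforms it into
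\[
\dot z=Az+\hat B\big(\phi(z)+\Gamma(z)\omega(t)\big),
\]
with a controllable pair $(A,\hat B)$ and $C^1$-maps $\phi:\R^d\to\R^m$, $\Gamma:\R^d\to GL(m,\R)$. Examples are systems with $B=I$, equations $y^{(d)}=\phi(y,\dots,y^{(d-1)})+\omega$, and smooth triangular systems $\dot x_i=x_{i+1}+\phi_i(x_1,\dots,x_i)$ with $x_{d+1}=\omega$.

\begin{theorem}\label{controlsets}
Let system (\ref{fl}) be globally feedback linearizable with bounded $DF_0$. Then there are $\rho_0>0$ and a countable set $\mathcal E$ such that for $\rho>\rho_0$ the origin lies in the interior of a control set $D_\rho$, and the following holds. If $\rho\notin\mathcal E$ and $D_\rho$ is bounded, then for every compact $K\subset D_\rho$ with $\vol K>0$ and every $f\in C(U_\rho,\R)$
\[
P_{inv}(f,K,D_\rho)=P_{out}(f,K,\overline{D_\rho})=\Pi(f,\intr D_\rho),
\]
and equality holds in (\ref{upper}).
\end{theorem}

\begin{proof}
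\textbf{Step 1:} The trajectories correspond to those of $\dot z=Az+\hat Bv$ via $\omega=\Gamma(z)^{-1}(v-\phi(z))$. The minimal energy controls of the linear system are bounded and depend linearly on the end points. Hence (H1) and (H2) hold with $\Omega=\R^d$, and we take $x_0=0$. The linearization along any trajectory is feedback equivalent to $(A,\hat B)$, so all trajectories are regular.

Adding a small solution of the linear system to $(z,v)$ changes $\omega$ only slightly, and $U_\rho\subset\intr U_{\rho'}$ for $\rho<\rho'$. This proves the following perturbation property. Given $\rho<\rho'$, $\tau>0$ and a bounded set, there is $\varepsilon>0$ such that the end points of any trajectory of length $\tau$ in this set, with control values in $U_\rho$, can be moved arbitrarily by up to $\varepsilon$ using control values in $U_{\rho'}$. In particular, the system is locally accessible for every $\rho$.

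\textbf{Step 2:} By (H2) we can choose $\rho_0$ such that $U_0\subset U_{\rho_0}$ and any two points of $Q_0$ are joined using control values in $U_{\rho_0}$. Let $\rho>\rho_0$. The argument for (C) shows that $\mathcal O^+(0)$ and $\mathcal O^-(0)$ are open. Their intersection contains $Q_0$ and is controllable, since a trajectory joining two of its points cannot leave it. It lies in a control set $D_\rho$. By local accessibility it equals $\intr D_\rho$ and is dense in $D_\rho$, cf.\ \cite[Lemma 3.2.13]{CK}. Thus Theorem \ref{main}(i) applies to $Q=\intr D_\rho$, and these sets increase with $\rho$.

Suppose that $D_\rho$ is bounded and $\rho'>\rho$. Every $y\in\intr D_\rho$ lies on a periodic trajectory in $\intr D_\rho$. Apply the perturbation property to the pieces of length $1$ before and after $y$. It shows that $N_\varepsilon(y)\subset\intr D_{\rho'}$, with $\varepsilon$ independent of $y$. Hence $\intr D_{\rho'}$ contains a compact neighborhood of $\overline{D_\rho}$.

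\textbf{Step 3:} For $f\in C(\R^m,\R)$ let $\Pi_\rho(f)=\Pi(f,\intr D_\rho)$, computed with control range $U_\rho$. This is nonincreasing in $\rho$, and $1$-Lipschitz in $f$ for the supremum norm on $U_\rho$. Let $\mathcal E$ be the countable set of $\rho>\rho_0$ at which $\rho\mapsto\Pi_\rho(f)$ is discontinuous for some polynomial $f$ with rational coefficients. By approximation, this function is continuous at every $\rho\notin\mathcal E$ for every $f\in C(\R^m,\R)$.

Now let $\rho$, $K$ and $f$ be as in the theorem, and extend $f$ continuously to $\R^m$. Denote the right-hand side of (\ref{upper}) by $\Pi^{reg}_\rho(f)$. For $\rho_0<\rho''<\rho<\rho'$ we claim that
\[
\Pi_{\rho'}(f)\le P_{out}(f,K,\overline{D_\rho})\le P_{inv}(f,K,D_\rho)\le\Pi_\rho(f)\le\Pi_\rho^{reg}(f)\le\Pi_{\rho''}(f).
\]
The first inequality follows from Step 2 and Theorem \ref{main}(i) for $U_{\rho'}$, because enlarging the control range does not increase the pressure. The second and fourth are immediate. For the third, finitely many controls steer $K$ into $\mathcal B_0$, and a trajectory joining two points of $D_\rho$ stays in $D_\rho$. Hence $P_{inv}(f,K,D_\rho)\le P_{inv}(f,\mathcal B_0,D_\rho)\le\Pi_\rho(f)$ by Theorem \ref{main}(i). The last inequality holds because all trajectories are regular and $U_{\rho''}\subset\intr U_\rho$. Letting $\rho',\rho''\to\rho$ concludes the proof.
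\end{proof}

\begin{remark}
Consider $\dot x=Ax+B(\phi(x)+\omega)$, where $(A,B)$ is controllable, $A$ is hyperbolic and $\phi$ is any bounded $C^1$-map with bounded derivative. Periodic trajectories are bounded solutions of a hyperbolic linear equation with uniformly bounded input, so all $D_\rho$ are bounded. Hence Theorem \ref{controlsets} applies to the systems of \cite[Theorem 5.2]{CCS} with such a nonlinearity added, however large it is.
\end{remark}

\section{Further applications}\label{S7}

\subsection{Fully actuated systems}

Here the drift is arbitrary and there are no exceptional large control ranges. Global existence of solutions can be arranged by changing the drift away from $\overline Q$.

\begin{corollary}\label{full}
Consider $\dot x=F_0(x)+\omega(t)$ with $F_0\in C^1(\R^d,\R^d)$, and let $Q$ be bounded, open and convex. There is a ball $U_*$ such that for every compact control range $U\supset U_*$, every compact $K\subset Q$ with $\vol K>0$ and every $f\in C(U,\R)$
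\[
P_{inv}(f,K,Q)=\Pi(f,Q).
\]
Moreover, the infimum of $h_{inv}(K,Q)$ over these control ranges is $\Pi_{sw}(0,\overline Q)$.
\end{corollary}

\begin{proof}
Take $\Omega=Q$. Motion along line segments gives (H2), and it joins any two points of $Q$ in time $1$ with uniformly bounded controls. So Theorem \ref{main}(ii) applies. Theorem \ref{lower} gives $h_{inv}(K,Q)\ge\Pi_{sw}(0,\overline Q)$. Conversely, a step function with values in $\overline Q$ is an $L^1$-limit of smooth closed curves $y$ in $Q$. Each of them is a loop with the bounded control $\dot y-F_0(y)$. The derivatives along these loops converge to the corresponding product of exponentials, and $\Lambda$ is continuous.
\end{proof}

\subsection{Data rate versus cost}

Let $r_\tau(c)$ be the least cardinality of a $(\tau,K,Q)$-spanning set all of whose elements satisfy $S_\tau f(\omega)\le c\tau$. Its growth rate is the information rate needed for invariance with mean cost at most $c$. For stochastic nonlinear systems, Atay, Chandrasekaran and Kostina \cite{ACK} study a related tradeoff by means of directed information.

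\begin{corollary}
In the situation of Theorem \ref{main}(ii), let $c$ exceed the infimum $c_{\min}$ of the mean costs of loops in $Q$. Let $\mathcal R(c)$ be the infimum of the rates of the loops in $Q$ with mean cost less than $c$. Then
\[
\lim_{\tau\to\infty}\frac1\tau\log r_\tau(c)=\mathcal R(c)=\max_{\beta\ge0}\big(P_{inv}(\beta f,K,Q)-\beta c\big).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{spanning} the upper limit is at most $\mathcal R(c)$. Since $a_\tau(\beta f,K,Q)\le r_\tau(c)e^{\beta c\tau}$, Theorem \ref{main}(ii) shows that the lower limit is at least $\Pi(\beta f,Q)-\beta c$ for each $\beta\ge0$.

The function $\mathcal R$ is finite and nonincreasing on $(c_{\min},\infty)$. It is also convex: traverse two loops many times, in a prescribed proportion of time, join them by two fixed trajectories, and use the subadditivity of $\hat\Lambda$. Let $-\beta\le0$ be a subgradient of $\mathcal R$ at $c$. A loop with rate $\lambda$ and mean cost $\bar f$ satisfies
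\[
\lambda\ge\mathcal R(c')\ge\mathcal R(c)-\beta(c'-c)\quad\text{for all }c'>\bar f.
\]
Hence $\Pi(\beta f,Q)-\beta c\ge\mathcal R(c)$, and all the bounds coincide.
\end{proof}

\subsection{Periodic forcing of attractors}

Jackson's method of entrainment \cite{Jac} produces stable periodic motion without feedback by using regions where the Jacobian is stable. Theorem \ref{lower} shows that a trapping region suffices, whatever the dynamics inside it. The forcing need not be small.

\begin{corollary}
Let $F_0$ be a $C^1$ vector field on $\R^d$ with flow $\varphi_t$, and let $\Omega$ be bounded, open and convex. Suppose that a nonempty compact set $K$ and some $T>0$ satisfy $\varphi_t(K)\subset\Omega$ for $0\le t\le T$ and $\varphi_T(K)\subset\intr K$. Then there is a periodic $C^1$-function $\omega$ such that $\dot x=F_0(x)+\omega(t)$ has a locally exponentially stable periodic solution in $\Omega$.
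\end{corollary}

\begin{proof}
For small $\varepsilon>0$ the assumption also holds for $F_0(x)+\varepsilon x$. Regard this as a control system with a single control value. Then $h_{inv}(K,\overline\Omega)=0$. By Theorem \ref{lower} there is a product $g=e^{t_NDF_0(x_N)}\cdots e^{t_1DF_0(x_1)}$, with $x_i\in\overline\Omega$ and $t=\sum t_i$, such that $\Lambda(e^{\varepsilon t}g)<\varepsilon t$. Thus the spectral radius of $g$ is less than $1$. As in the proof of Corollary \ref{full}, the same holds for the derivative along some smooth closed curve $y$ in $\Omega$. Take $\omega=\dot y-F_0(y)$.
\end{proof}

\subsection{Examples}

First consider the chain
\[
\dot x_i=\phi_i(x_i)+x_{i-1}+x_{i+1}+\omega_i(t),\quad1\le i\le d,\qquad x_0=x_{d+1}=0,
\]
with arbitrary $C^1$-functions $\phi_i$, on a product $Q$ of bounded open intervals $I_i$. Let $J$ be the tridiagonal matrix with diagonal entries $\inf_{I_i}\phi_i'$ and adjacent entries $1$, and let $\nu_1,\dots,\nu_d$ be its eigenvalues. For large control ranges and compact $K\subset Q$ with $\vol K>0$,
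\[
h_{inv}(K,Q)=\sum_{i=1}^d\max\{0,\nu_i\}.
\]
Indeed, in the standard basis the generator of $\wedge^ke^{tDF_0(x)}$ has off-diagonal entries $0$ or $1$, independent of $x$, and its diagonal entries are sums of the $\phi_i'(x_i)$. Hence $\wedge^ke^{tDF_0(x)}\ge\wedge^ke^{tJ}\ge0$ entrywise. The spectral radius is monotone on nonnegative matrices, so $\Pi_{sw}(0,\overline Q)\ge\Lambda(e^J)$, and Theorem \ref{lower} gives one inequality. The other follows from Corollary \ref{full}, using constant loops with $DF_0(x)$ close to $J$.

The second example shows that the threshold $\rho_0$ in Theorem \ref{controlsets} is needed. Its mechanism is that of the attractor case in Kawan \cite{Kchaos}. Let $B=I$, and let $F_0$ be a smooth vector field on $\R^3$, equal to $-x$ outside a ball, with a suspended Plykin attractor containing the origin. For small $\rho$ the set $\overline{\mathcal O^+(0)}$ lies in a prescribed neighborhood of the attractor. The attractor is transitive, and the system is locally controllable along uncontrolled trajectories. So every point of the basin can be steered to $0$, and $D_\rho=\overline{\mathcal O^+(0)}$ is a control set with nonempty interior which no trajectory leaves. Therefore $h_{inv}(K,D_\rho)=0$.

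On the other hand, near the attractor some time-$T$ map of $F_0$ strictly preserves and uniformly expands an unstable cone field. For small $\rho$ so do all the maps $\varphi(T,\cdot,\omega)$. Hence the rates of all loops in $D_\rho$ are bounded away from zero, and for $f=0$ inequality (\ref{upper}) is strict for every small $\rho$. By Theorem \ref{controlsets} it is an equality for the same system at all large $\rho$ outside a countable set.

\end{document}
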